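# A 5/7-Approximation for Social Welfare in Distance Preservation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distance preservation game (DPG), agents are placed in the unit interval and would like to be at prescribed distances from each other. Aziz et al. (2025) showed that half of the optimal social welfare can be obtained efficiently. We give a deterministic polynomial time algorithm that obtains $5/7$ of the optimal social welfare in every DPG. The algorithm rounds a semidefinite program with two hyperplanes: the first assigns each agent to an endpoint of the interval, and the second decides how far the agent moves inwards. We also transfer Raghavendra's theory of constraint satisfaction to DPGs. This yields a constant $\alpha^*$ with $5/7\le\alpha^*<0.879$ such that every smaller ratio is achievable in randomized polynomial time and, assuming the Unique Games Conjecture, every larger ratio is NP-hard to achieve. We do not determine the value of $\alpha^*$.

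## 1 Introduction

Suppose that the organizer of a street market has to position the stalls. Rival vendors want to be far apart, and business partners want to be neighbors. A coffee seller wants to be a short walk from the stage, near enough to draw its audience but away from the noise. Typically, no layout meets all of these wishes. How close to the best layout can the organizer get in reasonable time?

Aziz et al. (2025) formalized such problems as *distance preservation games (DPGs)*. Agents state ideal distances to some of the other agents and lose utility in proportion to the deviation from them. Maximizing the social welfare of a DPG generalizes MaxCut, so one has to settle for approximations. To our knowledge, the best guarantee so far is the ratio $1/2$ of Aziz et al. (2025, Theorem 7), even for symmetric or acyclic games. It is obtained by greedily sending each agent to $0$ or $1$. The next example shows that no algorithm that uses only these two locations can do better.

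**Example 1.** Two rivals $a$ and $b$ have ideal distance $1$ to each other, and each of $t$ further agents has ideal distance $1/2$ to both rivals. Putting the rivals at the two endpoints and everyone else in the middle gives a social welfare of $2+2t$. If all agents are at endpoints, each of the $t$ further agents gets only half of their maximal utility, and the social welfare is at most $2+t$. Thus, some agents have to be moved inwards. Moving the rivals inwards, however, lowers their utility.

**Our Contribution.** We design an algorithm that decides for each agent individually how far inwards they should be. Table 1 compares our results with the previous ones. Our main result and its consequence for stability are as follows.

- For every DPG, a location profile with at least $5/7\approx0.714$ of the optimal social welfare can be computed in deterministic polynomial time (Theorem 1). No rounding can guarantee more than $3/4$ of the value of the relaxation that we use (Proposition 1).
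- For symmetric DPGs whose ideal distances are multiples of $1/k$, we can find a jump stable location profile with the same guarantee in time polynomial in the input size and $k$ (Corollary 1).

We then ask for the best ratio that any efficient algorithm can achieve.

- There is a constant $\alpha^*$ between $5/7$ and the Goemans–Williamson constant $\alpha_{GW}\approx0.8786$ such that every smaller ratio can be achieved in randomized polynomial time. Under the Unique Games Conjecture (UGC), every larger ratio is NP-hard to achieve, even for acyclic DPGs and for symmetric DPGs (Theorem 2). The existence of this threshold follows by reduction from known theorems, and the bound $\alpha^*\ge5/7$ comes from our rounding.

| | Acyclic | Symmetric | General |
|---|---|---|---|
| Ratio of Aziz et al. | $1/2$ | $1/2$ | $1/2$ |
| Our ratio | $5/7$ | $5/7$ | $5/7$ |
| Hardness of Aziz et al. | NP-hard | APX-hard | APX-hard |
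| Threshold under the UGC | $\alpha^*$ | $\alpha^*$ | $\alpha^*$ |

*Table 1: Approximability of the social welfare for three classes of DPGs.*

**Related Work.** The closest work is that of Aziz et al. (2025). Besides the ratio $1/2$, they give an FPTAS for preference graphs that are paths. They also show that symmetric games in which all ideal distances are $1$ are equivalent to MaxCut. Together with the result of Khot et al. (2007), this already rules out ratios above $\alpha_{GW}$ under the UGC. Three further lines of work consider similar problems.

- Deligkas et al. (2026) study *DPGs on graphs*. Their subject is the existence and computation of stable allocations.
- Makarychev and Newman (2011) give a $0.854$-approximation for preserving *directed distances on a circle* (see also Chang and Newman, 2018). In contrast to their setting, an ideal distance in a DPG does not specify a direction, and the interval has no rotational symmetry.
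- The literature on *fitting line and Euclidean metrics* minimizes the error instead of maximizing utility (e.g., Håstad et al., 2003; Dhamdhere, 2004). Anderson et al. (2025) give additive approximation schemes for the squared error on complete instances and on dense regular ones. Our preference graphs are arbitrary.

On the technical side, we build on the hyperplane rounding of Goemans and Williamson (1995). Rounding with several independent hyperplanes has been used for graph coloring (Karger et al., 1998) and for correlation clustering (Swamy, 2004; Charikar et al., 2005). Our new ingredients are a relaxation that records each agent's distance to the boundary, the rule that turns two signs and this distance into a location, and the analysis of this rule. Section 4 rests on the theorems of Raghavendra (2008) and Raghavendra and Steurer (2009). A recent preprint (OpenAI, 2026) presents a proof of the UGC. We nonetheless state the UGC as an assumption where we use it.

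## 2 Model

We follow the notation of Aziz et al. (2025). A DPG $I=\langle N,(M_i)_{i\in N},(d_i)_{i\in N}\rangle$ has agents $N=\{1,\dots,n\}$. Agent $i$ cares about the agents in $M_i\subseteq N\setminus\{i\}$ and has a rational ideal distance $d_i(j)\in[0,1]$ to each $j\in M_i$. The edge set of the *preference graph* is $E=\{(i,j):j\in M_i\}$.

A *location profile* is a vector $A\in[0,1]^n$. The cost of an edge $(i,j)$ and the utility of agent $i$ are

$$c_i(A,j)=\big||A_i-A_j|-d_i(j)\big|,\qquad u_i(A)=\sum_{j\in M_i}\big(1-c_i(A,j)\big).$$

### 2.1 Objectives

**Social welfare.** We write $SW_I(A)=\sum_{i}u_i(A)$ and $OPT(I)=\max_A SW_I(A)$. Sending the agents independently to uniformly random endpoints gives each edge an expected cost of $1/2$. Hence, $OPT(I)\ge|E|/2$.

**Jump stability.** A location profile is *jump stable* if no agent can raise their utility by changing only their own location.

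### 2.2 Classes of Distance Preservation Games

A DPG is *symmetric* if $j\in M_i$ implies $i\in M_j$ and $d_i(j)=d_j(i)$. It is *acyclic* if its preference graph has no directed cycle. It is *$k$-discrete* if all ideal distances lie in the grid $K_k=\{0,\frac1k,\dots,1\}$.

## 3 Approximating the Social Welfare

In this section, we present our relaxation, explain how to round it, and derive our main theorem.

### 3.1 A Semidefinite Relaxation

Each agent $i$ is represented by a unit vector $v_i$ and a number $y_i\in[0,\frac12]$. The quantity $m_{ij}=(1-\langle v_i,v_j\rangle)/2$ stands for the distance between $i$ and $j$, and $y_i$ stands for the distance from $i$ to the nearest endpoint. Each edge has a cost variable $e_{ij}\le1$. We maximize $\sum_{(i,j)\in E}(1-e_{ij})$ subject to the following constraints for all $(i,j)\in E$:

$$
\begin{aligned}
&|y_i-y_j|\le m_{ij}\le 1-y_i-y_j,\\
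&e_{ij}\ge|m_{ij}-d_i(j)|,\\
&e_{ij}\ge\min\{d_i(j),1-d_i(j)\}-y_i-y_j.
\end{aligned}
\tag{SDP}
$$

The last constraint expresses that two agents near the boundary cannot realize an intermediate distance.

**Lemma 1.** *Every location profile $A$ induces a feasible solution of (SDP) with $m_{ij}=|A_i-A_j|$, $y_i=\min\{A_i,1-A_i\}$, and $e_{ij}=c_i(A,j)$. In particular, the value of (SDP) is at least $OPT(I)$.*

*Proof.* Let $v_i\in L^2[0,1]$ be the function that equals $1$ on $[0,A_i]$ and $-1$ elsewhere. These are unit vectors with $m_{ij}=|A_i-A_j|$. The function $\phi(x)=\min\{x,1-x\}$ is $1$-Lipschitz, so $|y_i-y_j|\le m_{ij}$. If, say, $A_i\le A_j$, then $m_{ij}=1-A_i-(1-A_j)\le1-y_i-y_j$. The second line of (SDP) holds with equality.

Finally, moving both agents to their nearest endpoints makes their distance $0$ or $1$, so $\phi(m_{ij})\le y_i+y_j$. Therefore, $e_{ij}\ge\phi(d_i(j))-\phi(m_{ij})\ge\phi(d_i(j))-y_i-y_j$. ∎

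### 3.2 Rounding with Two Hyperplanes

Algorithm 1 uses one hyperplane to choose an endpoint for each agent and a second one to choose the agent's distance from that endpoint.

> **Algorithm 1: Two-Hyperplane Rounding**
>
> **Input:** A feasible solution of (SDP). **Output:** A location profile $A$.
>
> 1. Draw independent standard Gaussian vectors $g$ and $g'$.
> 2. For each $i\in N$, let $\sigma_i=\operatorname{sign}\langle g,v_i\rangle$ and $\tau_i=\operatorname{sign}\langle g',v_i\rangle$.
> 3. Let $h_i=y_i/7$ if $\tau_i=-1$, and $h_i=(1+6y_i)/7$ if $\tau_i=1$.
> 4. Let $A_i=h_i$ if $\sigma_i=-1$, and $A_i=1-h_i$ if $\sigma_i=1$.

To see why the same vectors are used twice, consider two agents for whom $m_{ij}$ is large. Even if the first hyperplane sends them to the same endpoint, the second one is likely to separate them. Agents with small $m_{ij}$ tend to agree in both signs and stay close.

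We analyze the algorithm one edge at a time. For an edge $(i,j)$, let

$$d=d_i(j),\qquad m=m_{ij},\qquad Y=y_i+y_j,\qquad V=|y_i-y_j|.$$

A random hyperplane separates $v_i$ and $v_j$ with probability $p=\arccos(1-2m)/\pi$ (Goemans and Williamson, 1995). With $q=1-p$, we define

$$
\begin{aligned}
G(d,Y,V)={}&p^2\max\{|12-7Y-14d|,\,5V\}+pq\max\{|12-7Y-14d|,\,2+5Y\}\\
&+pq\max\{|2+5Y-14d|,\,7V\}+q^2\max\{|7V-14d|,\,5V\}.
\end{aligned}
$$

**Lemma 2.** *Let $\sigma$ and $\tau$ be independent random sign vectors that each separate $i$ and $j$ with probability $p$, and let $\tau$ have the same distribution as $-\tau$. Then Steps 3 and 4 yield $\mathbb E[c_i(A,j)]\le G(d,Y,V)/14$.*

*Proof.* We have $14h_i=1+7y_i+\tau_i(1+5y_i)$. This gives the following four cases.

| Event | Probability | $14\lvert A_i-A_j\rvert$ |
|---|---|---|
| $\sigma_i\ne\sigma_j$, $\tau_i\ne\tau_j$ | $p^2$ | $\lvert 12-7Y\pm5V\rvert$ |
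| $\sigma_i\ne\sigma_j$, $\tau_i=\tau_j$ | $pq$ | $\lvert 12-7Y\pm(2+5Y)\rvert$ |
| $\sigma_i=\sigma_j$, $\tau_i\ne\tau_j$ | $pq$ | $\lvert 2+5Y\pm7V\rvert$ |
| $\sigma_i=\sigma_j$, $\tau_i=\tau_j$ | $q^2$ | $\lvert 7V\pm5V\rvert$ |

In each row, the two signs are equally likely by the symmetry of $\tau$. The lemma now follows from $\big||z|-14d\big|\le|z-14d|$ and $\frac12(|a+b|+|a-b|)=\max\{|a|,|b|\}$. ∎

The constraints of (SDP) ensure that $e_{ij}\ge F(d,Y)$, where

$$F(d,Y)=\max\big\{|m-d|,\ \min\{d,1-d\}-Y\big\}.$$

The core of our analysis is the following comparison of $G$ and $F$.

**Lemma 3.** *There is an absolute constant $\eta>0$ such that, for all $m,d\in[0,1]$, $Y\in[0,1-m]$, and $V\in[0,\min\{m,Y\}]$, and with $p=\arccos(1-2m)/\pi$,*

$$14-G(d,Y,V)\ \ge\ (10+\eta)\big(1-F(d,Y)\big).\tag{1}$$

*Proof Sketch.* For fixed $m$, the function $G$ is convex in $(d,Y,V)$ and $F$ is piecewise affine. It therefore suffices to check (1) at the corners of the pieces. This leaves finitely many inequalities in $m$, which linear bounds on $p$ reduce to inequalities for polynomials of degree at most three. The full proof is in Appendix A.1. ∎

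We can now state our main result.

**Theorem 1.** *There is a deterministic polynomial time algorithm that, given a DPG $I$, computes a location profile $A$ with $SW_I(A)\ge\frac57\,OPT(I)$.*

*Proof Sketch.* By Lemmas 2 and 3, every edge contributes at least $(\frac57+\frac{\eta}{14})(1-e_{ij})$ to the expected social welfare of Algorithm 1. By Lemma 1, rounding an optimal solution thus yields at least $(\frac57+\frac\eta{14})OPT(I)$ in expectation. The surplus allows us to solve (SDP) only approximately and to replace the random hyperplanes with a list of polynomial length. The full proof is in Appendix A.2. ∎

Our next observation shows that little more can be extracted from this relaxation.

**Proposition 1.** *For every $\varepsilon>0$, there is a symmetric DPG $I$ such that $OPT(I)$ is at most $\frac34+\varepsilon$ times the value of (SDP).*

*Proof.* Let every agent have ideal distance $\frac12$ to every other agent. Orthonormal vectors with $y_i=\frac14$ and $e_{ij}=0$ are feasible and have value $n(n-1)$. In a location profile, an edge between agents at distance $t$ contributes $\frac12+\min\{t,1-t\}$. Identify $0$ and $1$ to form a circle. A random half-circle separates these agents with probability $2\min\{t,1-t\}$, and it separates at most $n^2/2$ ordered pairs. Hence, $OPT(I)\le n(n-1)/2+n^2/4$, and the claim follows for large $n$. ∎

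### 3.3 Jump Stability

We next combine Theorem 1 with stability. For this, we first show that nothing is lost by restricting a $k$-discrete game to the grid.

**Lemma 4.** *Given a $k$-discrete DPG $I$ and a location profile $A$, there is a profile $A'\in K_k^n$ with $SW_I(A')\ge SW_I(A)$. If $A$ is rational, $A'$ can be computed in polynomial time.*

*Proof.* Let $A'_i=\lfloor kA_i+\theta\rfloor/k$ for a uniformly random $\theta\in[0,1)$. If $|A_i-A_j|=t$, then $|A'_i-A'_j|$ lies in $\{\lfloor kt\rfloor/k,\lceil kt\rceil/k\}$ and has mean $t$. The cost of an edge is affine between consecutive grid points, so $\mathbb E[SW_I(A')]=SW_I(A)$. At most $n+1$ profiles arise as $\theta$ varies, and we take the best one. ∎

**Corollary 1.** *For a symmetric $k$-discrete DPG $I$, a jump stable location profile with social welfare at least $\frac57\,OPT(I)$ can be computed in time polynomial in $k$ and the size of $I$.*

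*Proof.* Apply Theorem 1 and Lemma 4. Then, while some agent can improve, move this agent to their leftmost best response. Aziz et al. (2025, proof of Theorem 3) show that, in a symmetric $k$-discrete DPG, such a step from a grid profile leads to a grid profile and raises the social welfare by at least $2/k$. The process therefore ends after $O(kn^2)$ steps. ∎

## 4 The Approximation Threshold

We now turn to the best possible ratio. Let $\Lambda_k$ be the constraint satisfaction problem whose variables range over $K_k$. Its constraints have the form $(i,j,d)$ with $i\ne j$ and $d\in K_k$, and they pay $f_d(x_i,x_j)=1-\big||x_i-x_j|-d\big|$. The constraints have nonnegative weights that sum to $1$. As for DPGs, the optimum is at least $\frac12$.

The *basic SDP* for $\Lambda_k$ has a unit vector $z_0$, vectors $z_{i,a}$ for all variables $i$ and values $a\in K_k$, and a distribution $\mu_C$ over the assignments to each constraint $C$. For all variables $i,j$ of $C$, including $i=j$, it requires

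$$\langle z_{i,a},z_{j,b}\rangle=\Pr_{\mu_C}[x_i=a,\,x_j=b],\qquad\langle z_{i,a},z_0\rangle=\Pr_{\mu_C}[x_i=a].$$

Its objective is the weighted expected payoff under these distributions. Let $\alpha_k$ be the infimum, over all instances of $\Lambda_k$, of the optimum divided by the value of the basic SDP. We use two known results, which hold for every fixed $k$ and $\varepsilon>0$.

- **(R1)** $\Lambda_k$ has a randomized polynomial time algorithm with expected approximation ratio $\alpha_k-\varepsilon$ (Raghavendra, 2008; Raghavendra and Steurer, 2009).
- **(R2)** Under the UGC, it is NP-hard to approximate $\Lambda_k$ within a ratio of $\alpha_k+\varepsilon$ (Raghavendra, 2008).

Requiring $i\ne j$ does not affect these statements, since a constraint on a repeated variable adds the same nonnegative constant to every solution. We define $\alpha^*=\inf_k\alpha_k$.

**Theorem 2.** *It holds that $\frac57\le\alpha^*\le\alpha_{GW}$. Moreover, the following claims hold for every fixed $\varepsilon>0$.*

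1. *There is a randomized polynomial time algorithm whose expected social welfare is at least $(\alpha^*-\varepsilon)OPT(I)$ for every DPG $I$.*
2. *Under the UGC, it is NP-hard to compute a location profile with social welfare at least $(\alpha^*+\varepsilon)OPT(I)$, even for acyclic DPGs and even for symmetric DPGs.*

*Proof Sketch.* A solution of the basic SDP induces a solution of (SDP) with the same value, so Algorithm 1 shows that $\alpha^*\ge\frac57$. The upper bound comes from MaxCut. For the first claim, we round the ideal distances to a fine grid and apply (R1). For the second claim, the instances in (R2) have weights and parallel constraints, which DPGs do not allow. We remove both by replacing each variable with many agents. The full proof is in Appendix A.3. ∎

## 5 Conclusion

We have raised the approximation ratio for the social welfare of general DPGs from $1/2$ to $5/7$. For symmetric DPGs on a grid of polynomial size, this guarantee can be achieved efficiently by a jump stable profile. Under the UGC, acyclic, symmetric, and general DPGs all have the same approximation threshold $\alpha^*$.

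The main open problem is the value of $\alpha^*$, and in particular whether DPGs are harder to approximate than MaxCut. By Proposition 1, certifying a ratio above $3/4$ requires a stronger relaxation than (SDP). It would also be interesting to beat $1/2$ with a combinatorial algorithm.

## References

- N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms*, 1986.
- N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.
- P. Anderson, A. Bakshi, and S. B. Hopkins. Additive approximation schemes for low-dimensional embeddings. arXiv:2509.09652, 2025.
- H. Aziz, H. Chan, P. Lederer, S. Narang, and T. Walsh. Distance preservation games. *IJCAI*, pages 3735–3743, 2025. arXiv:2505.05765.
- K. L. Chang and A. Newman. Rounding semidefinite programs for large-domain problems via Brownian motion. arXiv:1812.03572, 2018.
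- M. Charikar, V. Guruswami, and A. Wirth. Clustering with qualitative information. *JCSS*, 2005.
- P. Crescenzi, R. Silvestri, and L. Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation*, 2001.
- A. Deligkas, E. Eiben, T.-L. Goldsmith, D. Knop, and Š. Schierreich. Stability in distance preservation games on graphs. arXiv:2602.15784, 2026.
- K. Dhamdhere. Approximating additive distortion of embeddings into line metrics. *APPROX*, 2004.
- L. Engebretsen, P. Indyk, and R. O'Donnell. Derandomized dimensionality reduction with applications. *SODA*, 2002.
- U. Feige and G. Schechtman. On the optimality of the random hyperplane rounding technique for MAX CUT. *Random Structures & Algorithms*, 2002.
- M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.
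- J. Håstad, L. Ivansson, and J. Lagergren. Fitting points on the real line and its application to RH mapping. *J. Algorithms*, 2003.
- D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. *JACM*, 1998.
- S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Computing*, 2007.
- S. Mahajan and H. Ramesh. Derandomizing approximation algorithms based on semidefinite programming. *SIAM J. Computing*, 1999.
- K. Makarychev and A. Newman. Complex semidefinite programming revisited and the assembly of circular genomes. *ICS*, 2011.
- OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.
- P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.
- P. Raghavendra and D. Steurer. How to round any CSP. *FOCS*, 2009.
- C. Swamy. Correlation clustering: maximizing agreements via semidefinite programming. *SODA*, 2004.

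## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 3

We write $z_+=\max\{z,0\}$ and $Y^*=\min\{m,1-m\}$. Note that $V\le Y^*\le\frac12$.

We begin with linear bounds that relate $m$ and $p$. The function $m=\sin^2(\pi p/2)$ is increasing, is concave on $[\frac12,1]$, and has a graph that is symmetric about the point $(\frac12,\frac12)$. Its slope at this point is $\frac\pi2<\frac{11}7$. Comparing it with its chord and its tangent gives

$$p\le m\le\tfrac{11p-2}{7}\ \text{ if }m\ge\tfrac12,\qquad\tfrac{11p-2}{7}\le m\le p\ \text{ if }m\le\tfrac12.\tag{2}$$

Moreover, the tangent at $p=\frac23$ gives

$$m\le\tfrac34+\tfrac{\pi\sqrt3}{4}\big(p-\tfrac23\big)\le1.36p-0.156\quad\text{ if }m\ge\tfrac12.\tag{3}$$

We now treat four special cases and then deduce the lemma by convexity.

**Claim 1: If $d=1$, then $14-G\ge10.03\,m$.**

Here, $G=p(2+7Y)+pq(12-5Y)+q^2(14-7V)$. Using $1=p+pq+q^2$ and $Y\le1-m$, we get

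$$14-G\ge p\big(14-2p-(2+5p)Y\big)\ge p(12-7p)+p(2+5p)m.$$

If $m\le\frac12$, then $p\ge m$, so the right-hand side is at least $m(12-5p+5p^2)\ge10.75\,m$. If $m\ge\frac12$, then (3) and $10-2p-5p^2>0$ imply that

$$
\begin{aligned}
14-G-10m&\ge p(12-7p)-(1.36p-0.156)(10-2p-5p^2)\\
&=6.8p^3-5.06p^2-1.912p+1.56.
\end{aligned}
$$

This cubic is convex on $[\frac12,1]$. At $p=0.64$, its value exceeds $0.046$ and its derivative is $-0.03296$. Hence, it exceeds $0.03$ on all of $[\frac12,1]$.

**Claim 2: If $d=0$, then $G<4+10m$.**

Since $7V\le2+5Y$, the two coefficients of $pq$ in $G$ sum to $\max\{14-2Y,\,4+10Y\}\le14$. Therefore,

$$G\le12p^2+14pq+7q^2V=10p+2+q^2(7V-2).$$

It remains to show that $10(p-m)+q^2(7V-2)<2$. By (2), we have $p-m\le(2-4m)_+/11$. If $m\le\frac27$, then $7V\le2$, and the expression is at most $\frac{20}{11}$. If $m\ge\frac27$, then $q\le\frac57$, and the expression is at most $\frac{60}{77}+\frac{25}{49}\cdot\frac32<2$.

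**Claim 3: If $d=m$ and $Y\ge Y^*$, then $G<4$.**

We reduce this claim to bounds on the following six expressions:

$$
\begin{aligned}
H_1&=|5-7m|\,p^2+14qm,\\
H_2&=(1-m)(5p^2-7q^2)+14qm,\\
H_3&=(12-21m)p^2+(14-30m)pq+14mq^2,\\
H_4&=(12-21m)p^2+(10-12m)pq+14mq^2,\\
H_5&=(12-21m)p^2+14qm,\\
H_6&=(5-7m)p^2+(14-24m)pq+14mq^2.
\end{aligned}
$$

*Case $m\ge\frac12$.* Here $Y=1-m$, and by convexity it suffices to consider $V\in\{0,1-m\}$. For $V=0$, we have $G=H_1$. For $V=1-m$, we have

$$G=p^2\max\{|5-7m|,\,5-5m\}+14qm+pq(14-26m)_+-7q^2(1-m).$$

This is at most $H_1$ if $m\ge\frac56$, and it equals $H_2$ if $\frac7{13}\le m\le\frac56$. If $m\le\frac7{13}$, then $p\le\frac7{13}$ and thus $5p^2<7q^2$. Since $q\le(9-7m)/11$ by (2), in this range

$$G\le14qm+\tfrac14\le\tfrac{14}{11}m(9-7m)+\tfrac14\le\tfrac{81}{22}+\tfrac14<4.$$

It thus suffices to show that $H_1,H_2<4$. For fixed $m\ge\frac12$, both are nonincreasing in $p$, because their derivatives are $2p|5-7m|-14m\le0$ and $(1-m)(10p+14q)-14m\le0$. By (2), we may therefore replace $p$ with $x=(2+7m)/11\in[\frac12,\frac9{11}]$. This leads to the first three rows of Table 2.

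*Case $m\le\frac12$.* Here $Y\in[m,1-m]$. We first show that $V=0$ is the worst case. Let $a=12-7Y-14m\ge5-7m>0$ and $b=14m-2-5Y\ge19m-7$. Since $V\le m$ and $p\le q$,

$$
\begin{aligned}
G(m,Y,V)-G(m,Y,0)&=p^2(5V-a)_++pq(7V-|b|)_+-7q^2V\\
&\le q^2\big[(5V-a)_++(7V-|b|)_+-7V\big].
\end{aligned}
$$

If one of the two positive parts vanishes, the bracket is at most $0$. Otherwise, it equals $5V-a-|b|$. In that case $5m\ge5V>a\ge5-7m$, so $m>\frac5{12}$ and $a+b\ge12m-2>5m$. Hence, the bracket is again at most $0$.

So let $V=0$. By convexity, it suffices to consider $Y\in\{m,1-m\}$. For $Y=m$, the function $G$ equals $H_3$, $H_4$, and $H_5$ when $m$ is in $[0,\frac29]$, $[\frac29,\frac5{13}]$, and $[\frac5{13},\frac12]$, respectively. For $Y=1-m$, it equals $H_6$ if $m\le\frac7{19}$ and $H_1$ otherwise. Moreover, $H_1\le H_5$ for all $m\le\frac12$.

It thus suffices to show that $H_3,\dots,H_6<4$ for all $m\le\frac12$. For fixed $p=x\in[0,\frac12]$, these expressions are affine in $m$. By (2), we only need to check $m=x$ and $m=(11x-2)/7$. This leads to the last eight rows of Table 2.

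| Expression | $m$ | $P(x)$ | $x_0$ | $P(x_0)$ | $P'(x_0)$ |
|---|---|---|---|---|---|
| $4-H_1$ for $m\le\frac57$ | $\ell$ | $8-26x+15x^2+11x^3$ | $0.54$ | $0.0661$ | $-0.1772$ |
| $4-H_1$ for $m\ge\frac57$ | $\ell$ | $8-26x+29x^2-11x^3$ | $0.8$ | $0.1280$ | $-0.7200$ |
| $7(4-H_2)$ | $\ell$ | $119-385x+326x^2-22x^3$ | $0.63$ | $0.3384$ | $-0.4354$ |
| $4-H_3$ | $x$ | $4-28x+60x^2-23x^3$ | $0.28$ | $0.3591$ | $0.1904$ |
| $7(4-H_3)$ | $\ell$ | $56-368x+698x^2-253x^3$ | $0.32$ | $1.4249$ | $0.9984$ |
| $4-H_4$ | $x$ | $4-24x+38x^2-5x^3$ | $0.338$ | $0.0362$ | $-0.0257$ |
| $7(4-H_4)$ | $\ell$ | $56-304x+436x^2-55x^3$ | $0.375$ | $0.4121$ | $-0.2031$ |
| $4-H_5$ | $x$ | $4-14x+2x^2+21x^3$ | $0.44$ | $0.0161$ | $-0.0432$ |
| $4-H_5$ | $\ell$ | $8-26x+4x^2+33x^3$ | $0.47$ | $0.0898$ | $-0.3709$ |
| $4-H_6$ | $x$ | $4-28x+61x^2-31x^3$ | $0.3$ | $0.2530$ | $0.2300$ |
| $7(4-H_6)$ | $\ell$ | $56-356x+697x^2-341x^3$ | $0.34$ | $2.1305$ | $-0.2988$ |

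*Table 2: $P(x)$ is the expression in the first column after substituting $p=x$ and the stated value of $m$, where $\ell=(11x-2)/7$. The last two columns are rounded to four decimals.*

The relevant interval is $[\frac12,\frac9{11}]$ for the first three rows and $[0,\frac12]$ for the others. In each row, the affine function $P''$ is positive at both ends of the interval, so $P$ is convex there. Thus, $P(x)\ge P(x_0)+P'(x_0)(x-x_0)$. The listed values show that this tangent is positive on the whole interval. This proves Claim 3. It also shows that $H_1<4$ for all $m\in[0,1]$.

**Claim 4: If $Y=V=0$ and $d\in\{\frac m2,\frac12,\frac{1+m}2\}$, then $G<4+10F$.**

For $d=\frac12$, we have $F=\frac12$ and $G=5+2q^2<9$.

For $d=\frac m2$, we have $F=\frac m2$. Since $G(0,0,0)=14p-2p^2$, convexity in $d$ gives $G\le(1-m)(14p-2p^2)+m(5+2q^2)$. It therefore suffices to show that

$$(1-m)\,p\,(7-p)+mq^2<2.$$

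If $m\ge\frac12$, then $1-m\le q\le\frac12$, so the left-hand side is at most $\frac14\cdot\frac{13}2+\frac14<2$. If $m\le\frac12$, then by (2) it is at most $p(9-11p)+pq^2\le\frac{81}{44}+\frac4{27}<2$.

For $d=\frac{1+m}2$, we have $F=\frac{1-m}2$, so we need to show that $G+5m<9$. If $m\le\frac37$, then $G=5+2q^2+7m(1-2p)$, and $p\ge m$ gives $G+5m\le7+8m-12m^2\le\frac{25}3$. If $m\ge\frac37$, then $q\le\frac47$, and hence $G=H_1+7q(1-m)<4+5(1-m)$.

**Completing the proof.** Claims 2 to 4 state that the continuous function $4+10F-G$ of $(m,d,Y,V)$ is positive on certain compact sets. It is thus at least some $\eta\in(0,0.03]$ on these sets, which implies (1) there because $1-F\le1$. For $d=1$, we have $1-F=m$, so Claim 1 gives (1) as well.

Now fix $m$. Since $G$ is convex, (1) is preserved under convex combinations within any convex region on which $F$ is affine.

If $Y\ge Y^*$, then $F=|m-d|$. In this case, (1) holds for $d\in\{0,m,1\}$ and hence for all $d$.

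For $Y\in[0,Y^*]$, consider the breakpoints

$$b_0=0\ \le\ b_1=\tfrac{m+Y}2\ \le\ b_2=\tfrac12\ \le\ b_3=\tfrac{1+m-Y}2\ \le\ b_4=1,$$

which are affine functions of $Y$. On the four regions $b_t\le d\le b_{t+1}$, the function $F$ equals $m-d$, $d-Y$, $1-d-Y$, and $d-m$, respectively. For $Y=0$, we have verified (1) at all five breakpoints, so it holds for all $d$.

Finally, let $Y=\lambda Y^*>0$ with $\lambda\in(0,1)$. Choose $t$ and $s\in[0,1]$ such that $d=D(Y)$ for the affine function $D=(1-s)b_t+sb_{t+1}$. Then

$$(d,Y,V)=(1-\lambda)\big(D(0),0,0\big)+\lambda\big(D(Y^*),Y^*,V/\lambda\big).$$

Since $V/\lambda\le Y^*$, both points on the right satisfy (1). They also lie in the same region, so (1) holds at $(d,Y,V)$. ∎

### A.2 Proof of Theorem 1

Fix a rational constant $\varepsilon\in(0,\eta/84]$. Written in terms of the Gram matrix, the feasible region of (SDP) is bounded. It contains a ball of inverse polynomial radius around the point given by orthonormal vectors, $y_i=\frac18$, and $e_{ij}=\frac34$. The ellipsoid method therefore finds, in polynomial time, a rational feasible solution with value at least $OPT(I)-\varepsilon|E|$. Let $p_{ij}=\arccos(\langle v_i,v_j\rangle)/\pi$.

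We next compute a list $\mathcal L$ of polynomially many sign vectors such that, for all $i,j$, the fraction of $\mathcal L$ that separates $i$ and $j$ is within $\varepsilon$ of $p_{ij}$. Hyperplane rounding is known to be derandomizable (Mahajan and Ramesh, 1999; Engebretsen et al., 2002). For completeness, we give a short argument based on the sketch of Alon et al. (1999).

Choose a constant $\delta\in(0,\frac14)$ such that changing each entry of the Gram matrix of two unit vectors by at most $2\delta$ changes their angle by at most $\pi\varepsilon/3$. By an approximate Cholesky factorization, we compute $w_1,\dots,w_n\in\mathbb Q^n$ whose inner products are within $\delta$ of those of $v_1,\dots,v_n$.

Let $R\in\{-1,1\}^{r\times n}$ have uniform, $4$-wise independent entries. Such a distribution exists on an explicit sample space of polynomial size (Alon et al., 1986). The random variable $\langle Rw_i,Rw_j\rangle/r$ has mean $\langle w_i,w_j\rangle$ and variance at most $2\|w_i\|^2\|w_j\|^2/r$. By Chebyshev's inequality, a sufficiently large constant $r$ ensures the following for each pair $i,j$: with probability at least $1-\varepsilon/3$, the vectors $Rw_i$ and $Rw_j$ are nonzero and their angle is within $\pi\varepsilon/3$ of $\pi p_{ij}$.

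Let $Q$ be the set of integer points in the ball of radius $\rho$ around the origin of $\mathbb R^r$. The number of integer points in a convex subset of this ball differs from its volume by $O_r(\rho^{r-1})$. For nonzero $a,b\in\mathbb R^r$, the points $g$ with $\operatorname{sign}\langle g,a\rangle\ne\operatorname{sign}\langle g,b\rangle$ form a union of two convex sets, where $\operatorname{sign}0=1$. For a sufficiently large constant $\rho$, their share of $Q$ is thus within $\varepsilon/3$ of the angle between $a$ and $b$ divided by $\pi$. We let $\mathcal L$ consist of the vectors $\pm(\operatorname{sign}\langle g,Rw_i\rangle)_{i\in N}$ for all $R$ in the sample space and all $g\in Q$. This list has the required property.

Our algorithm runs Steps 3 and 4 of Algorithm 1 for all $(\sigma,\tau)\in\mathcal L^2$ and returns the best profile $A$. For a uniformly random pair $(\sigma,\tau)$, Lemma 2 applies with a separation probability within $\varepsilon$ of $p_{ij}$. The four maxima in $G$ lie in $[0,14]$, so this error changes $G/14$ by at most $2\varepsilon$. By Lemma 3 and $|E|\le2\,OPT(I)$, we conclude that

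$$SW_I(A)\ge\Big(\frac57+\frac\eta{14}\Big)\big(OPT(I)-\varepsilon|E|\big)-2\varepsilon|E|\ge\Big(\frac57+\frac\eta{14}-6\varepsilon\Big)OPT(I)\ge\frac57\,OPT(I).\qquad∎$$

### A.3 Proof of Theorem 2

**Bounds on $\alpha^*$.** Consider a solution of the basic SDP for an instance of $\Lambda_k$. For $t\in\{1,\dots,k\}$, let $s_t(a)=1$ if $a\ge t/k$ and $s_t(a)=-1$ otherwise. For every variable $i$ that occurs in a constraint, define

$$v_i=\frac1{\sqrt k}\bigoplus_{t=1}^k\ \sum_{a\in K_k}s_t(a)\,z_{i,a},\qquad y_i=\sum_{a\in K_k}\|z_{i,a}\|^2\min\{a,1-a\}.$$

The $v_i$ are unit vectors. For each constraint $C=(i,j,d)$, we have $m_{ij}=\mathbb E_{\mu_C}|x_i-x_j|$ and $y_i=\mathbb E_{\mu_C}\min\{x_i,1-x_i\}$, and likewise for $j$. Let $e_C=1-\mathbb E_{\mu_C}f_d(x_i,x_j)$.

The constraints of (SDP) are convex, and by Lemma 1 they hold for every assignment. Hence, they also hold for these expectations. By Lemmas 2 and 3, Algorithm 1 gives each constraint $C$ an expected payoff of at least $\frac57(1-e_C)$. The random shift in Lemma 4 then moves the solution to the grid and preserves these expectations. Thus, $\alpha_k\ge\frac57$ for all $k$.

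Instances of $\Lambda_1$ in which every constraint has $d=1$ are MaxCut instances. Their basic SDP is the Goemans–Williamson relaxation, whose integrality ratio is $\alpha_{GW}$ (Feige and Schechtman, 2002). Hence, $\alpha^*\le\alpha_1\le\alpha_{GW}$.

**Claim (1).** Let $k\ge4/\varepsilon$, and obtain $I'$ from $I$ by rounding each ideal distance to the nearest point of $K_k$. This changes the social welfare of every profile by at most $|E|/(2k)\le OPT(I)/k$. By Lemma 4, $I'$ has an optimal profile on the grid. We may therefore treat $I'$ as an instance of $\Lambda_k$ and apply (R1) with error $\varepsilon/2$. The resulting profile has an expected social welfare of at least $(\alpha_k-\frac\varepsilon2-\frac2k)OPT(I)\ge(\alpha^*-\varepsilon)OPT(I)$ in $I$.

**Claim (2).** Let $\beta=\alpha^*+\varepsilon$, which we may assume to be at most $1$, and fix $k$ with $\alpha_k\le\alpha^*+\varepsilon/3$. We turn a $\beta$-approximation for acyclic DPGs into a $(\beta-\varepsilon/3)$-approximation for $\Lambda_k$. The claim then follows from (R2). The idea of removing weights by copying variables is standard (see Crescenzi et al., 2001).

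Take an instance of $\Lambda_k$ with $n$ variables and optimum $W\ge\frac12$. Since the payoffs are symmetric, we can describe it by weights $w_{ijd}$ for $i<j$ and $d\in K_k$. Let $\xi=\varepsilon/12$, and let $L$ be the smallest prime with $L\ge n^2(k+1)^2/\xi$. For each pair $i<j$, choose pairwise disjoint sets $B_{ijd}\subseteq\mathbb F_L$, one for each $d\in K_k$, with $|B_{ijd}|=\lfloor Lw_{ijd}\rfloor$.

Our DPG $I$ has an agent $(i,a)$ for each variable $i$ and each $a\in\mathbb F_L^4$. For $i<j$, agent $(i,a)$ has ideal distance $d$ to agent $(j,b)$ whenever $\langle a,b\rangle\in B_{ijd}$. There are no other edges. This game is acyclic, is $k$-discrete, and has polynomial size.

Let $\omega=e^{2\pi\mathrm i/L}$. For $s\ne0$, the matrix $(\omega^{s\langle a,b\rangle})_{a,b}$ has orthogonal rows of length $L^2$. Writing the indicator of $\langle a,b\rangle=c$ as $\frac1L\sum_{s}\omega^{s(\langle a,b\rangle-c)}$, we infer for all $S,T\subseteq\mathbb F_L^4$ and $c\in\mathbb F_L$ that

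$$\Big|\,\big|\{(a,b)\in S\times T:\langle a,b\rangle=c\}\big|-\frac{|S||T|}L\Big|\le L^2\sqrt{|S||T|}\le L^6.\tag{4}$$

Given a grid profile $A$ for $I$, let $x_i$ be the location of a uniformly random agent $(i,a)$, independently for all $i$. We apply (4) to each pair $i<j$, each of the $(k+1)^2$ pairs of locations, and each of the at most $L$ residues in use. Together with the rounding of the weights, this gives

$$\Big|\frac{SW_I(A)}{L^8}-\mathbb E\sum_{i<j}\sum_{d\in K_k}w_{ijd}f_d(x_i,x_j)\Big|\le\binom n2\frac{(k+1)^2+(k+1)}L\le\xi.\tag{5}$$

Placing all copies of each variable at its value in an optimal assignment shows that $OPT(I)\ge L^8(W-\xi)$. Now take a $\beta$-approximate profile for $I$ and move it to the grid by Lemma 4. By (5), the random assignment $x$ has an expected value of at least

$$\beta(W-\xi)-\xi\ge(\beta-4\xi)W=(\beta-\varepsilon/3)W.$$

The method of conditional expectations finds an assignment with at least this value in polynomial time. This proves the claim for acyclic DPGs. Adding the reverse of every edge, with the same ideal distance, makes $I$ symmetric and doubles the social welfare of every profile. The claim for symmetric DPGs follows. ∎
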